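\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof for Debiased Conditional Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit conditional stochastic optimization (CSO), where a nested expectation makes sample gradients biased. He and Kasiviswanathan showed that extrapolation, combined with variance reduction, finds an $\eps$-stationary point of a smooth nonconvex CSO objective with $\cO(\eps^{-3.5})$ samples. We give a short, self-contained proof of this theorem for the same algorithm. Once its samples are fixed, the extrapolated gradient is a bounded Lipschitz function of the iterate, by the triangle inequality. The algorithm therefore tracks the mean of this function, and the bias has to be added only once, at the end. One scalar recursion replaces the original chain of bias and variance lemmas. The argument allows a larger step size, and it also proves their bounds for extrapolated SGD and for the finite-sum problem.
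\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the \emph{conditional stochastic optimization} problem of \citet{hu2020},
\begin{equation}\label{eq:cso}\tag{CSO}
\min_{x\in\R^d}F(x)=\E_\xi\big[f_\xi(\bar g_\xi(x))\big],
\qquad \bar g_\xi(x):=\E_{\eta|\xi}[g_\eta(x;\xi)],
\end{equation}
with $f_\xi:\R^p\to\R$ and $g_\eta(\cdot\,;\xi):\R^d\to\R^p$. An algorithm may sample $\xi$, and may then sample $\eta$ given $\xi$ repeatedly. Meta-learning, invariant learning and instrumental variable regression all have this form. When $\xi$ is uniform on $\{1,\dots,n\}$, one obtains \emph{finite-sum coupled compositional optimization},
\begin{equation}\label{eq:fcco}\tag{FCCO}
\min_{x\in\R^d}F(x)=\frac1n\sum_{i=1}^n f_i(\bar g_i(x)).
\end{equation}

The difficulty in both problems is visible in the gradient,
\begin{equation}\label{eq:grad}
\nabla F(x)=\E_\xi\big[\nabla\bar g_\xi(x)^\top\nabla f_\xi(\bar g_\xi(x))\big].
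\end{equation}
Since $\nabla f_\xi$ is nonlinear, replacing $\bar g_\xi(x)$ by an average of $m$ samples creates a bias. With such averages, \citet{hu2020} obtained sample complexities $\cO(\eps^{-6})$ for biased SGD (BSGD) and $\cO(\eps^{-5})$ for biased SpiderBoost (BSpiderBoost). Multilevel Monte Carlo gives $\cO(\eps^{-4})$ \citep{hu2021}. \citet{he2023} used extrapolation to reduce the bias to $\cO(m^{-2})$. Their main theorem states that the resulting algorithm, E-BSpiderBoost, needs $\cO(\eps^{-3.5})$ samples. Their proof, the only one we know for this algorithm, bounds the conditional bias and conditional variance of four algorithms in turn.

\medskip\noindent\textbf{Our Contributions.} The algorithms and rates below are due to \citet{he2023}. What we contribute is a simpler proof (see Table~\ref{tab}).
\begin{itemize}
\item[\textbf{(a)}] We isolate the three properties of the extrapolated gradient that matter. For every draw of the samples it is bounded and Lipschitz, and its mean is close to $\nabla F$ (Lemma~\ref{lem:oracle}).
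\item[\textbf{(b)}] For \ref{eq:cso}, we deduce the main $\cO(\eps^{-3.5})$ theorem (Theorem~\ref{thm:main}) and the $\cO(\eps^{-4.5})$ bound for E-BSGD (Theorem~\ref{thm:sgd}).
\item[\textbf{(c)}] For \ref{eq:fcco}, the same lemmas give both regimes of the bound for E-NestedVR (Theorem~\ref{thm:fcco}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{p{2.5cm}p{7cm}p{4cm}}
\toprule
Step & \citet{he2023} & This paper\\
\midrule
Bias & Moment lemma and Taylor bound in one dimension & One expansion in any dimension (Proposition~\ref{prop:bias})\\[3pt]
Sampling noise & Inner and outer variances of the BSGD gradient and of its increments; a variance lemma for extrapolation & Triangle inequality (Lemma~\ref{lem:oracle})\\[3pt]
Error over time & Coupled estimates for conditional bias and variance, for BSpiderBoost and then E-BSpiderBoost & One scalar recursion (Lemma~\ref{lem:track})\\[3pt]
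Step size & $\gamma\le 1/(13L_F)$ & $\gamma\le 1/(5L_F)$\\
\bottomrule
\end{tabular}
\caption{The two proofs of the $\cO(\eps^{-3.5})$ bound. Both finish with a standard descent inequality.}
\label{tab}
\end{table}

Two choices shorten the proof. First, we bound the gradient estimate before taking any expectation, so inner and outer randomness never have to be separated in a variance calculation. Second, we measure the algorithm's error against the mean $V(x)$ of the estimate. The sampled increments are exactly unbiased for the increments of $V$, so no bias enters the recursion. What remains is the recursion familiar from PAGE \citep{li2021page}, which does not need $V$ to be a gradient. We prove every step, including the standard ones. Appendix~\ref{app:related} discusses earlier work and the origin of each ingredient.

\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or multilinear map. We abbreviate $g_\eta(x;\xi)$ to $g_\eta(x)$, and set $g_H=|H|^{-1}\sum_{\eta\in H}g_\eta$ for a batch $H$. Every algorithm starts at a fixed $x^0$, takes $T$ steps
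\[
x^{t+1}=x^t-\gamma G^t,
\]
and returns $x^s$, where $s$ is uniform on $\{0,\dots,T-1\}$ and independent of the run. Expectations include $s$. For example, $\E\|G^s\|^2=\frac1T\sum_{t<T}\E\|G^t\|^2$.

\begin{defn}[$\eps$-stationary point]
The output $x^s$ is $\eps$-stationary if $\E\|\nabla F(x^s)\|^2\le\eps^2$.
\end{defn}

\section{Stochastic Extrapolation as a Stable Bias Correction}\label{sec:bias}

This section records what we need about the second-order operator of \citet{he2023}. The remaining details are in Appendix~\ref{app:bias}.

\begin{defn}[Extrapolation Operator]
For $q:\R^p\to\R^\ell$ and $y,y'\in\R^p$, let
\[
\cL q(y,y')=2q\Big(\frac{y+y'}2\Big)-\frac{q(y)+q(y')}2 .
\]
\end{defn}

\noindent\textbf{Stability.} Clearly $\cL q(y,y)=q(y)$. If $\|q\|\le C$ and $q$ is $L$-Lipschitz, the triangle inequality gives
\begin{equation}\label{eq:stable}
\|\cL q(y,y')\|\le3C,\qquad
\|\cL q(y,y')-\cL q(\bar y,\bar y')\|\le\tfrac32L\big(\|y-\bar y\|+\|y'-\bar y'\|\big).
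\end{equation}

\noindent\textbf{Bias.} Applied to two independent sample means, $\cL$ cancels the bias term of order $1/m$.

\begin{prop}[Bias of Extrapolation]\label{prop:bias}
Let $q$ be four times differentiable, with $\|D^3q\|\le a_3$ and $\|D^4q\|\le a_4$. Let $X$ be a centered random vector with $\E\|X\|^j\le\sigma_j$ for $j=2,3,4$. If $y,y'$ are independent, and each averages $m$ independent copies of $\mu+X$, then
\[
\|\E\,\cL q(y,y')-q(\mu)\|\le\frac{C_e}{m^2},
\qquad C_e:=\frac{8a_3\sigma_3+18a_4\sigma_2^2+5a_4\sigma_4}{96}.
\]
When $p=1$, it suffices that $\sigma_3$ bound $|\E X^3|$.
\end{prop}

\section{Applying Stability in the CSO Problem}\label{sec:cso}

We now recall the two algorithms for \ref{eq:cso} and state their guarantees. A \emph{draw} $\omega=(\xi,\tilde H,H,H')$ consists of one sample $\xi$ and three batches of $m$ samples of $\eta|\xi$, all independent given $\xi$. The extrapolated gradient and its mean are
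\[
G(x;\omega)=\nabla g_{\tilde H}(x)^\top\,\cL\nabla f_\xi\big(g_H(x),g_{H'}(x)\big),
\qquad V(x)=\E_\omega\,G(x;\omega).
\]

\noindent\textbf{Extrapolated BSGD.} E-BSGD takes $G^t=G(x^t;\omega)$, with a fresh draw at every step.

\medskip\noindent\textbf{Extrapolated BSpiderBoost.} At every step, E-BSpiderBoost uses a fresh coin and fresh independent draws $\omega_1,\omega_2,\dots$ to form
\begin{equation}\label{eq:ebsb}
G^t=\begin{cases}
\frac1{B_1}\sum_{j=1}^{B_1}G(x^t;\omega_j)&\text{if $t=0$, or with prob.\ $p_{\rm out}$},\\[4pt]
G^{t-1}+\frac1{B_2}\sum_{j=1}^{B_2}\big(G(x^t;\omega_j)-G(x^{t-1};\omega_j)\big)&\text{otherwise.}
\end{cases}
\end{equation}

\noindent\textbf{Sample Complexity Analyses.} The following conditions are implied by those of \citet{he2023}; see Remark~\ref{rem:compare}. Proofs appear in Appendix~\ref{app:cso}.

\begin{assumption}[Lower bound]\label{a:lower}
$F\ge F^\star$. We write $\Delta=F(x^0)-F^\star$.
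\end{assumption}

\begin{assumption}[Lipschitz continuity and smoothness]\label{a:lip}
For all $\xi$ and $\eta$, the maps $f_\xi$, $\nabla f_\xi$, $g_\eta$, $\nabla g_\eta$ are Lipschitz with constants $C_f$, $L_f$, $C_g$, $L_g$ respectively.
\end{assumption}

Put $C_F=C_fC_g$ and $L_F=C_fL_g+C_g^2L_f$. Dominated convergence justifies \eqref{eq:grad}. The two factors there are bounded by $C_g$ and $C_f$, and are Lipschitz with constants $L_g$ and $L_fC_g$. Hence $\nabla F$ is $L_F$-Lipschitz.

\begin{assumption}[Regularity]\label{a:reg}
For all $\xi$ and $x$, the function $q=\nabla f_\xi$ and the vector $X=g_\eta(x)-\bar g_\xi(x)$, conditioned on $\xi$, satisfy the hypotheses of Proposition~\ref{prop:bias} with common constants $a_3,a_4,\sigma_2,\sigma_3,\sigma_4$.
\end{assumption}

The convergence proofs for \ref{eq:cso} use the form of $G$ only through the next lemma.

\begin{lemma}[The Extrapolated Gradient]\label{lem:oracle}
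Under Assumptions~\ref{a:lip} and~\ref{a:reg}, for all $x,x'$ and every draw $\omega$,
\[
\|G(x;\omega)\|\le3C_F,\qquad
\|G(x;\omega)-G(x';\omega)\|\le3L_F\|x-x'\|,\qquad
\|V(x)-\nabla F(x)\|\le\frac{C_gC_e}{m^2}.
\]
\end{lemma}

\begin{theorem}[E-BSGD Convergence]\label{thm:sgd}
Under Assumptions~\ref{a:lower}--\ref{a:reg}, E-BSGD with any $\gamma>0$ satisfies
\[
\E\|\nabla F(x^s)\|^2\le\frac{2\Delta}{\gamma T}+\frac{C_g^2C_e^2}{m^4}+9\gamma L_FC_F^2 .
\]
Thus $x^s$ is $\eps$-stationary if $\gamma=\eps^2/(36L_FC_F^2)$, $m\ge(2C_gC_e/\eps)^{1/2}$ and $T\ge144L_FC_F^2\Delta\eps^{-4}$. The sample complexity is $\cO(\eps^{-4.5})$.
\end{theorem}

Variance reduction gives the main result.

\begin{theorem}[E-BSpiderBoost Convergence]\label{thm:main}
Under Assumptions~\ref{a:lower}--\ref{a:reg}, E-BSpiderBoost with $0<\gamma\le1/(5L_F)$ and $p_{\rm out}B_2\ge1$ satisfies
\begin{equation}\label{eq:main}
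\E\|\nabla F(x^s)\|^2\le\frac{2\Delta}{\gamma T}+\frac{2C_g^2C_e^2}{m^4}+\frac{18C_F^2}{B_1}.
\end{equation}
Thus $x^s$ is $\eps$-stationary if
\[
m\ge(2C_gC_e/\eps)^{1/2},\qquad B_1\ge72C_F^2\eps^{-2},\qquad T\ge8\Delta/(\gamma\eps^2).
\]
With the least such positive integers, $B_2=\lceil\sqrt{B_1}\rceil$, $p_{\rm out}=1/B_2$ and $\gamma=\Theta(1/L_F)$, the expected number of samples is $\cO(\eps^{-3.5})$.
\end{theorem}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
The parameter choices of \citet{he2023} suppress constant factors. They are read off from the last inequality of their proof, which for $\gamma\le1/(13L_F)$ bounds $\E\|\nabla F(x^s)\|^2$ by
\[
\frac{2\Delta}{\gamma T}+\frac{2C_g^2C_e^2}{m^4}
+\Big(1+\frac1{Tp_{\rm out}}\Big)\frac{84}{B_1}\Big(\frac{\sigma_{\rm in}^2}{m}+C_F^2\Big),
\]
where $\sigma_{\rm in}^2$ is an inner variance. The bound \eqref{eq:main} has the same first two terms and a smaller third term.

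As in their appendix, $a_l$ bounds the $l$th derivative of $\nabla f_\xi$. For $p=1$, our $C_e$ is theirs. For $p>1$, they use the coordinate moments $\sum_i\E X_i^j$ where we use $\E\|X\|^j$. Their moment assumption implies ours, because $\|X\|^4\le p\sum_iX_i^4$. Some change to the constant is necessary, since coordinate moments miss the mixed third moments in the bias. Appendix~\ref{app:bias} gives an example.
\end{remark}

\section{Applying Stability in the FCCO Problem}\label{sec:fcco}

We next treat \ref{eq:fcco} in the range $n=\cO(\eps^{-2})$ considered by \citet{he2023}. Let $\sigma_g^2$ and $\zeta_g^2$ bound the variances of $g_\eta(x)$ and $\nabla g_\eta(x)$ given $i$, and put $\tilde L_F=C_f\zeta_g+C_gL_f\sigma_g$. In this section $\zeta_g$ and $L_g$ refer to the Frobenius norm, so that variances of independent matrices add. The proof is in Appendix~\ref{app:fcco}.

\medskip\noindent\textbf{Extrapolated NestedVR.} Their theorem uses E-NestedVR in two settings.

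\emph{Large $n$} ($p_{\rm in}=1$). The update is \eqref{eq:ebsb} with $B_1=n$, where the large batch has one draw for each index $i$.\footnote{We follow the update analyzed in their appendix, in which each term of the difference has its Jacobian evaluated at its own iterate. Their pseudocode prints the newer Jacobian in both terms.}

\emph{Small $n$} ($p_{\rm out}=1$). For each $i$, the algorithm uses fresh batches $H$ from $\eta|i$ to maintain
\[
y_i^t=\begin{cases}
g_H(x^t),\quad |H|=S_1,&\text{if $t=0$, or with prob.\ $p_{\rm in}$},\\
y_i^{t-1}+g_H(x^t)-g_H(x^{t-1}),\quad |H|=S_2,&\text{otherwise.}
\end{cases}
\]
It maintains $z_i^t$ by the same rule with $\nabla g$ in place of $g$. With $\tilde y_i^t$ a second sample from the law of $y_i^t$ given the past, it sets $G^t=\frac1n\sum_i(z_i^t)^\top\cL\nabla f_i(y_i^t,\tilde y_i^t)$.

\begin{theorem}[E-NestedVR Convergence]\label{thm:fcco}
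Let Assumptions~\ref{a:lower}--\ref{a:reg} hold. Take $\gamma=\Theta(1/L_F)$ with $\gamma\le1/(5L_F)$, and $T\ge8\Delta/(\gamma\eps^2)$. Then $x^s$ is $\eps$-stationary in each of the following cases.
\begin{itemize}
\item Large $n$: $B_2=\lceil\sqrt n\rceil$, $p_{\rm out}=1/B_2$ and $m\ge\max\{(2C_gC_e/\eps)^{1/2},\,72\tilde L_F^2/(n\eps^2)\}$. The expected sample complexity is $\cO(\max\{\sqrt n\,\eps^{-2.5},\,\eps^{-4}/\sqrt n\})$.
\item Small $n$: $S_1\ge24\tilde L_F^2\eps^{-2}$, $S_2=\lceil\sqrt{S_1}\rceil$ and $p_{\rm in}=1/S_2$. The expected sample complexity is $\cO(n\eps^{-3})$.
\end{itemize}
\end{theorem}

The two bounds cross at $n=\Theta(\eps^{-2/3})$.

\section{Concluding Remarks}

Extrapolation reduces the bias to $\cO(m^{-2})$ while at most tripling the bounds on the size and the Lipschitz constant of a sample gradient. After this observation, the $\cO(\eps^{-3.5})$ theorem follows from the argument for unbiased variance reduction. The same reasoning applies to any other debiasing scheme for which the three estimates of Lemma~\ref{lem:oracle} can be checked.

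\appendix

\section{Details for Section~\ref{sec:intro}: Other Related Work}\label{app:related}

\noindent\textbf{CSO.} \citet{hu2020} observed that BSGD is ordinary SGD on a surrogate objective. Our use of $V$ follows this idea, although $V$ need not be a gradient, because the Jacobian has its own batch. \citet{hu2024} combine multilevel Monte Carlo with variance reduction. Under their own oracle hypotheses they reach the better order $\eps^{-3}$, up to possible logarithmic factors. That route uses a different algorithm and needs decay estimates across a hierarchy of batch sizes. \citet{sen2026} extend multilevel estimators to deeper nests. For \ref{eq:fcco}, the rate $\cO(n\eps^{-3})$ is due to \citet{jiang2022}.

\smallskip\noindent\textbf{Variance Reduction.} Recursive gradient estimates come from SARAH, SPIDER and SpiderBoost \citep{nguyen2017,fang2018,wang2019}. The one-step inequalities in Lemmas~\ref{lem:track} and~\ref{lem:descent} are those of PAGE \citep{li2021page}, of which \citet{li2021note} and \citet{lodhi2026} give short accounts. Those accounts use a Lyapunov function and incur a start-up term proportional to $1/(Tp_{\rm out})$. We avoid both by subtracting the large-batch variance before summing. \citet{dieuleveut2023} analyze SPIDER for fields that are not gradients, and \citet{liu2023} study biased oracles that are Lipschitz on average. Separate tracking of inner values and Jacobians appears in \citet{zhang2021}. The proof of Theorem~\ref{thm:sgd} is the argument of \citet{ghadimi2013} with a bias term.

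\smallskip\noindent\textbf{Bias Correction.} The operator $\cL$ is the half-sample jackknife of \citet{quenouille1949}, a form of Richardson extrapolation. Expanding the bias in powers of the inverse sample size is classical; see \citet{giorgi2018} and \citet{koltchinskii2022}. Our proof of Proposition~\ref{prop:bias} is the Taylor argument of \citet{he2023}, arranged in this form and carried out for vectors.

\section{Details for Section~\ref{sec:bias}}\label{app:bias}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Let $\bar X$ be the average of $k$ independent copies $X_1,\dots,X_k$ of $X$. When a multilinear expression in $\bar X$ is expanded, any term in which some index occurs exactly once has mean zero. In degrees $j=1,2,3$ this leaves at most the $k$ diagonal terms, so
\[
\tfrac1{j!}\,\E\,D^jq(\mu)[\bar X,\dots,\bar X]=\frac{c_j}{k^{j-1}},
\qquad c_j:=\tfrac1{j!}\,\E\,D^jq(\mu)[X,\dots,X].
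\]
Here $c_1=0$ and $\|c_3\|\le a_3\sigma_3/6$. For $p=1$, the latter bound needs only $|\E X^3|\le\sigma_3$.

In $\|\bar X\|^4=k^{-4}\sum\langle X_{i_1},X_{i_2}\rangle\langle X_{i_3},X_{i_4}\rangle$, the surviving terms are the $k$ diagonal ones and the $3k(k-1)$ whose indices form two pairs. By Cauchy--Schwarz, each of the latter has mean at most $\sigma_2^2$. The remainder of the cubic Taylor polynomial of $q$ at $\mu$ is at most $a_4\|\bar X\|^4/24$ in norm. Therefore
\[
\E\,q(\mu+\bar X)=q(\mu)+\frac{c_2}k+\frac{c_3}{k^2}+r_k,
\qquad \|r_k\|\le\frac{a_4}{24}\Big(\frac{\sigma_4}{k^3}+\frac{3\sigma_2^2}{k^2}\Big).
\]
Now $\E\,\cL q(y,y')$ is twice this expression at $k=2m$ minus its value at $k=m$. The $c_2$ terms cancel, leaving
\begin{equation}\label{eq:expansion}
\E\,\cL q(y,y')-q(\mu)=-\frac{c_3}{2m^2}+2r_{2m}-r_m .
\end{equation}
The norm of the right side is at most
$\frac{a_3\sigma_3}{12m^2}+\frac{a_4}{24}\big(\frac{5\sigma_4}{4m^3}+\frac{9\sigma_2^2}{2m^2}\big)\le C_e/m^2$.
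\end{proof}

\noindent\textbf{The Example for Remark~\ref{rem:compare}.} This example is not used in any proof. Take $\mu=0$ and $X=\lambda(\theta_1,\theta_2,\theta_1\theta_2)$, with independent uniform signs $\theta_1,\theta_2$. Let $q=\nabla f$ for $f(y)=-\cos(y_1+y_2+y_3)$. Each coordinate of $X$ has zero third moment, so coordinate moments would give $C_e=\cO(\lambda^4)$. However, $\E(\theta_1+\theta_2+\theta_1\theta_2)^3=6$, so $c_3=-\lambda^3(1,1,1)$. By \eqref{eq:expansion}, the bias has order $\lambda^3/m^2$ as $\lambda\to0$.

\section{Convergence Proofs for Section~\ref{sec:cso} (CSO)}\label{app:cso}

\subsection{Helpful Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
We have $\|\nabla g_{\tilde H}\|\le C_g$ and $\|\nabla f_\xi\|\le C_f$, so \eqref{eq:stable} gives the first bound.

For any matrices $z,\bar z$ with $\|\bar z\|\le C_g$, the identity $z^\top u-\bar z^\top\bar u=(z-\bar z)^\top u+\bar z^\top(u-\bar u)$ and \eqref{eq:stable} give
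\begin{equation}\label{eq:product}
\big\|z^\top\cL\nabla f_\xi(y,y')-\bar z^\top\cL\nabla f_\xi(\bar y,\bar y')\big\|
\le3C_f\|z-\bar z\|+\tfrac32C_gL_f\big(\|y-\bar y\|+\|y'-\bar y'\|\big).
\end{equation}
The second bound follows, since $\nabla g_{\tilde H}$ is $L_g$-Lipschitz and $g_H,g_{H'}$ are $C_g$-Lipschitz.

Finally, $\tilde H$ is independent of $(H,H')$ given $\xi$, so
\[
V(x)-\nabla F(x)=\E_\xi\Big[\nabla\bar g_\xi(x)^\top\Big(\E\big[\cL\nabla f_\xi(g_H(x),g_{H'}(x))\,\big|\,\xi\big]-\nabla f_\xi(\bar g_\xi(x))\Big)\Big].
\]
Proposition~\ref{prop:bias} gives the third bound.
\end{proof}

In the next two lemmas, $x^{t+1}=x^t-\gamma G^t$, where $G^t$ is any square-integrable vector determined by the randomness of steps $0,\dots,t$. In all our algorithms, each $G^t$ is in fact bounded.

\begin{lemma}[Tracking]\label{lem:track}
Let $\phi(x;\omega)$ take values in a Euclidean space, be $L$-Lipschitz in $x$ for every $\omega$, and have mean $\bar\phi(x)$. Suppose $v^t$ is formed with fresh randomness as follows. At $t=0$, and with probability $\rho$ at each later step, $v^t$ is a new estimate of $\bar\phi(x^t)$ with conditional mean-square error at most $\nu^2$. Otherwise, with independent copies $\omega_j$ of $\omega$,
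\[
v^t=v^{t-1}+\frac1B\sum_{j=1}^B\big(\phi(x^t;\omega_j)-\phi(x^{t-1};\omega_j)\big).
\]
If $\rho B\ge1$, then $\E\|v^s-\bar\phi(x^s)\|^2\le\nu^2+L^2\gamma^2\,\E\|G^s\|^2$.
\end{lemma}

\begin{proof}
Condition on the past. In the second case, the error $v^t-\bar\phi(x^t)$ equals the previous error plus an average of $B$ independent centered vectors. Each has second moment at most $L^2\|x^t-x^{t-1}\|^2=L^2\gamma^2\|G^{t-1}\|^2$. Put $\cE_t=\E\|v^t-\bar\phi(x^t)\|^2-\nu^2$. Averaging the two cases and using $(1-\rho)/B\le\rho$, we get
\[
\cE_0\le0,\qquad \cE_t\le(1-\rho)\,\cE_{t-1}+\rho L^2\gamma^2\,\E\|G^{t-1}\|^2 .
\]
Hence $\cE_t\le L^2\gamma^2\sum_{j<t}\rho(1-\rho)^{t-1-j}\,\E\|G^j\|^2$. Average over $t<T$ and use $\sum_{k\ge0}\rho(1-\rho)^k=1$.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Let Assumptions~\ref{a:lower} and~\ref{a:lip} hold, and let $0<\gamma\le1/(5L_F)$. If
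\[
\E\|G^s-\nabla F(x^s)\|^2\le A+18L_F^2\gamma^2\,\E\|G^s\|^2,
\]
then $\E\|\nabla F(x^s)\|^2\le 2\Delta/(\gamma T)+A$.
\end{lemma}

\begin{proof}
Smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give
\[
\|\nabla F(x^t)\|^2+(1-\gamma L_F)\|G^t\|^2
\le\frac2\gamma\big(F(x^t)-F(x^{t+1})\big)+\|G^t-\nabla F(x^t)\|^2 .
\]
Average over $t<T$, take expectations, and insert the hypothesis. The terms in $\E\|G^s\|^2$ can be dropped, because $18L_F^2\gamma^2\le\frac{18}{25}<\frac45\le1-\gamma L_F$.
\end{proof}

\subsection{Convergence of E-BSGD}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
By smoothness and Lemma~\ref{lem:oracle},
\[
\E[F(x^{t+1})\mid x^t]\le F(x^t)-\gamma\langle\nabla F(x^t),V(x^t)\rangle+\tfrac92\gamma^2L_FC_F^2 .
\]
Also $2\langle\nabla F,V\rangle\ge\|\nabla F\|^2-\|V-\nabla F\|^2\ge\|\nabla F\|^2-C_g^2C_e^2/m^4$. Taking expectations and summing over $t$ gives the bound. With the stated parameters, its three terms are at most $\eps^2/2$, $\eps^2/4$ and $\eps^2/4$. The algorithm uses $(3m+1)T$ samples.
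\end{proof}

\subsection{Convergence of E-BSpiderBoost}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:oracle}, we may apply Lemma~\ref{lem:track} to \eqref{eq:ebsb} with $\phi=G$, $\bar\phi=V$, $L=3L_F$ and $\nu^2=9C_F^2/B_1$. Therefore
\begin{align*}
\E\|G^s-\nabla F(x^s)\|^2
&\le2\,\E\|V(x^s)-\nabla F(x^s)\|^2+2\,\E\|G^s-V(x^s)\|^2\\
&\le\frac{2C_g^2C_e^2}{m^4}+2\nu^2+18L_F^2\gamma^2\,\E\|G^s\|^2 .
\end{align*}
Lemma~\ref{lem:descent} now gives \eqref{eq:main}. With the stated parameters, its three terms are at most $\eps^2/4$, $\eps^2/2$ and $\eps^2/4$.

Each draw contains $3m+1$ samples, and $p_{\rm out}B_1\le B_2$. The expected number of samples is thus at most
\[
(3m+1)(B_1+2TB_2)=\cO(\eps^{-1/2})\cdot\cO(\eps^{-2}+\eps^{-2}\eps^{-1})=\cO(\eps^{-3.5}).\qedhere
\]
\end{proof}

\section{Convergence Proofs for Section~\ref{sec:fcco} (FCCO)}\label{app:fcco}

\begin{proof}[Proof of Theorem~\ref{thm:fcco}]
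Write $F_i=f_i\circ\bar g_i$. Suppose that $z$ estimates $\nabla\bar g_i(x)$ with root-mean-square error at most $\alpha$, and that $y,y'$ each estimate $\bar g_i(x)$ with root-mean-square error at most $\beta$. The point $x$ may be random, and no independence is needed. Apply \eqref{eq:product} with $\bar z=\nabla\bar g_i(x)$ and $\bar y=\bar y'=\bar g_i(x)$. Minkowski's inequality gives
\begin{equation}\label{eq:rms}
\big(\E\|z^\top\cL\nabla f_i(y,y')-\nabla F_i(x)\|^2\big)^{1/2}\le3C_f\alpha+3C_gL_f\beta .
\end{equation}

\noindent\textbf{Large $n$.} Given $x^t$, the large batch is an average of $n$ independent terms and has mean $V(x^t)$. By \eqref{eq:rms} with $\alpha=\zeta_g/\sqrt m$ and $\beta=\sigma_g/\sqrt m$, each term has variance at most $9\tilde L_F^2/m$. The proof of Theorem~\ref{thm:main} thus applies with $\nu^2=9\tilde L_F^2/(nm)$, and gives
\[
\E\|\nabla F(x^s)\|^2\le\frac{2\Delta}{\gamma T}+\frac{2C_g^2C_e^2}{m^4}+\frac{18\tilde L_F^2}{nm}\le\eps^2 .
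\]
The expected number of samples is $\cO(m(n+\sqrt n\,T))$. For the least admissible $m$ and $T$, and $n=\cO(\eps^{-2})$, this is the stated bound.

\smallskip\noindent\textbf{Small $n$.} Let $R=(\E\|G^s\|^2)^{1/2}$. Apply Lemma~\ref{lem:track} to $z_i^t$ with $\phi=\nabla g_\eta$, and to $y_i^t$ with $\phi=g_\eta$. The copy $\tilde y_i^t$ has the same mean-square error as $y_i^t$. Hence \eqref{eq:rms} holds for $(z_i^s,y_i^s,\tilde y_i^s)$ at $x=x^s$, with
\[
\alpha=\zeta_g/\sqrt{S_1}+L_g\gamma R,\qquad \beta=\sigma_g/\sqrt{S_1}+C_g\gamma R .
\]
Averaging over $i$ and using convexity of the squared norm, we get
\[
\E\|G^s-\nabla F(x^s)\|^2\le\Big(\frac{3\tilde L_F}{\sqrt{S_1}}+3L_F\gamma R\Big)^2
\le\frac{18\tilde L_F^2}{S_1}+18L_F^2\gamma^2R^2 .
\]
By Lemma~\ref{lem:descent}, $\E\|\nabla F(x^s)\|^2\le2\Delta/(\gamma T)+18\tilde L_F^2/S_1\le\eps^2$. For the least admissible $S_1$ and $T$, the expected number of samples is $\cO(n(S_1+TS_2))=\cO(n\eps^{-3})$.
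\end{proof}

\end{document}
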